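# Approximation schemes for maximum clustering with given cluster sizes in planar, minor-free and doubling metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points of a metric space and integers $c_1,\dots,c_p$ adding up to $n$, we seek clusters of these sizes with the largest possible sum of internal distances. We give a deterministic, efficient polynomial time approximation scheme, valid for arbitrary sizes, when the metric has bounded doubling dimension or is given by a weighted graph that is planar or excludes a fixed minor. On the same metrics, the scheme also handles rewards for distances between clusters, provided that the graph of rewarded pairs excludes a fixed minor. This covers the maximum traveling salesman problem and maximum quadratic assignment with planar flows.

For $\ell_q$ spaces of unbounded dimension there is a transition at $q=2$. For $1\le q\le2$ a randomized algorithm attains the ratio $1-2/c$, where $c$ is the smallest cluster size above 1. For $2<q<\infty$ the ratio stays bounded away from 1 for arbitrarily large clusters, unless P = NP.

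*Keywords:* Approximation schemes; Maximum clustering; Quadratic assignment; Planar metrics; Tree covers

## 1. Introduction

An instance of the METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES specifies a set $V$ of $n\ge2$ vertices, non-negative symmetric weights $w(u,v)$ obeying the triangle inequality, and positive integers $c_1,\dots,c_p$ with sum $n$. A solution is a partition $S_1,\dots,S_p$ of $V$ with $|S_i|=c_i$. Its value, to be maximized, is $\sum_i w(S_i)$, where $w(S)$ is the weight of all pairs inside $S$. The sizes $(c,1,\dots,1)$ give the MAXIMUM DISPERSION PROBLEM.

In the *linked case* we are also given coefficients $\alpha_{ij}\ge0$, and the value is
$$\sum_i\alpha_{ii}\,w(S_i)+\sum_{i<j}\alpha_{ij}\,w(S_i,S_j),$$
where $w(S_i,S_j)$ is the weight of all pairs between $S_i$ and $S_j$. The pairs $i<j$ with $\alpha_{ij}>0$ form the *link graph*.

Feo and Khellaf [18] obtained the ratio $\frac12$ for equal sizes. For arbitrary sizes, Hassin and Rubinstein obtained $1/(2\sqrt2)$ [22], then a ratio tending to $\frac38$ as the smallest size $c$ grows [23], and then $\frac12-\frac3c$ [24]. Chen, Tanahashi and Sekiyama [14] improved the lower order term. Under a planted clique hypothesis, no polynomial algorithm has a constant ratio above $\frac12$, even for dispersion (see [1]). For clusters of size three, Zhao and Xiao [30] reach about $0.668$.

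Approximation schemes are known for dispersion under rectilinear distances in fixed dimension [17], in metrics of negative type [11], and in doubling metrics [10]. The last result, by Cevallos, Eisenbrand and Morell, is the closest to ours. We give a scheme for any number of clusters of any sizes (Theorem 1). It applies to doubling metrics and to shortest path metrics of graphs that exclude a fixed minor. We know of no earlier scheme for arbitrary sizes in the Euclidean plane, or for clusters of size three in planar graphs. We do not improve the ratio for unrestricted metrics.

The linked case with all $c_i=1$ is the METRIC MAXIMUM QUADRATIC ASSIGNMENT PROBLEM. Arkin, Hassin and Sviridenko [2] approximated it within $\frac14$, and Nagarajan and Sviridenko [27] within $\frac12(1-\frac1e)$. When the link graph is a cycle with unit coefficients, it is the maximum traveling salesman problem, which has schemes in normed spaces of fixed dimension [5] and in doubling metrics [29]. Our scheme extends to all link graphs that exclude a fixed minor (Theorem 2). Thus, on the metrics above, one algorithm handles clustering, tours, packings of paths, cycles or stars of given sizes, and quadratic assignment with planar flows. Section 4 treats unbounded dimension, and Section 5 shows why the hypotheses are needed.

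The schemes for low dimension round the points to a bounded number of locations. This is impossible even in a tree (Example 1). We use the fact that a maximization problem tolerates occasional large *under*estimates of distances. We record a bounded number of hubs for each vertex and hash their names into a bounded set. A collision can only create a false shortcut, and few pairs of an optimal solution suffer one. A separate argument shows that the distance scales can be optimized independently, although they compete for the same clusters.

Hashing of this kind is used in distance sketches for unweighted sparse graphs [16], and hub-like structures in weighted minor-free graphs appear in [8]. We also use shifting [3] and the rounding of dynamic programming states [25].

We write *opt* for the optimal value and *apx* for the value that an algorithm returns. A scheme is *efficient* if it reaches the ratio $1-\varepsilon$ in time $f(\varepsilon)$ times a polynomial in the input length whose degree does not depend on $\varepsilon$. Our function $f$ is very large. As usual, we ignore the rounding of irrational distances.

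A *$(1+\varepsilon)$-tree cover* is a family of edge-weighted trees, each containing $V$, whose path metrics $w_T$ satisfy
$$w(u,v)\le\min_T w_T(u,v)\le(1+\varepsilon)\,w(u,v)\qquad(u,v\in V).$$
We use the following known constructions, each of which runs in time $f(\varepsilon)$ times a polynomial.

- A metric of fixed doubling dimension $d$ has such a cover with $(1/\varepsilon)^{O(d)}$ trees [4]. This includes every normed space of fixed dimension.
- For fixed $h$, the shortest path metric of an edge-weighted $K_h$-minor-free graph has such a cover whose size depends only on $h$ and $\varepsilon$ [13]. For planar graphs, $O(\varepsilon^{-3}\log(1/\varepsilon))$ trees suffice [12].

In the second case the graph is part of the input, and $V$ may be any subset of its vertices.

## 2. An approximation scheme

Lemmas 1–4 hold in a more general setting. Let $N$ be a set of $n$ *positions*, with a coefficient $a(s,t)\ge0$ for each unordered pair of distinct positions. The *degree* of $s$ is $a(s)=\sum_{t\ne s}a(s,t)$. For any map $\varphi:N\to V$ put
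$$w(\varphi)=\sum_{\{s,t\}}a(s,t)\,w(\varphi(s),\varphi(t)).$$
An *assignment* is a bijection, and *opt* is the largest weight of an assignment. For clustering, the positions form groups of sizes $c_1,\dots,c_p$, and $a(s,t)$ is 1 inside a group and 0 otherwise. The triangle inequality gives
$$|w(\varphi)-w(\varphi')|\le\sum_s a(s)\,w(\varphi(s),\varphi'(s)).\tag{1}$$

Let $o\in V$ minimize $\sum_v w(o,v)$, and call $r(v)=w(o,v)$ the *radius* of $v$. For $Z\subseteq V$ define
$$b(Z)=\max\Big\{\sum_{v\in Z}a(\psi(v))\,r(v)\ :\ \psi:Z\to N\text{ injective}\Big\}.$$
This function is monotone and subadditive, and it is computed by matching degrees and radii in sorted order. All our errors will be measured against $B=b(V)$.

**Lemma 1.** $B\le12\,opt$.

**Proof.** For every $u$, the sum $\sum_v w(u,v)$ is at least $\sum_v r(v)$ by the choice of $o$. It is also at least $n\,r(u)-\sum_v r(v)$ by the triangle inequality. Hence it is at least $n\,r(u)/2$.

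Take an assignment $\pi$ with $\sum_s a(s)r(\pi(s))=B$. Mark each position independently with probability $\frac12$, and permute the vertices in the marked positions uniformly at random. Condition on the event that $s$ is unmarked and $t$ is marked. By Jensen's inequality, $t$ keeps its vertex with probability at least $2/n$, and it receives any given vertex other than $\pi(s)$ and $\pi(t)$ with probability at least
$$\frac12\cdot\frac1{2+(n-3)/2}=\frac1{n+1}.$$
The conditional expected distance between the vertices at $s$ and $t$ is therefore at least $\frac{n}{2(n+1)}r(\pi(s))\ge\frac13r(\pi(s))$.

This event and the one with $s$ and $t$ exchanged are disjoint, and each has probability $\frac14$. Summing over the pairs, the expected weight is at least $B/12$. □

Fix $\varepsilon=1/m$, where $m\ge2$ is an integer. Let $R$ be the largest radius, which we may assume is positive. For $j\ge0$ define the *layer*
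$$L_j=\{v:\ \varepsilon^{j+1}R<r(v)\le\varepsilon^jR\}.$$

**Lemma 2.** $\sum_j b(L_j)\le3B$.

**Proof.** Number the positions by non-increasing degree. Then $b(Z)=\sum_s a(s)r_s(Z)$, where $r_s(Z)$ is the $s$th largest radius in $Z$, or 0 if $|Z|<s$.

Fix $s$, and let $L_j$ be the first layer with at least $s$ vertices, if there is one. Then $r_s(L_j)\le r_s(V)$, and $r_s(L_{j+i})\le\varepsilon^{i-1}r_s(L_j)$ for $i\ge1$. So the sum of $r_s$ over all layers is at most $3r_s(V)$. □

Choose a residue modulo $m$ for which the layers with that residue have total $b$-value at most $3\varepsilon B$. Let $Z_0$ consist of these layers and of the vertices of radius 0. Every maximal run of consecutive remaining layers, if it contains a vertex, forms a *band*. Then
$$b(Z_0)\le3\varepsilon B,\qquad\sum_{\text{bands }X}b(X)\le3B.\tag{2}$$
Two radii in the same band differ by a factor of at most $\varepsilon^{1-m}$. Two radii in different bands differ by a factor of at least $1/\varepsilon$.

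A *placement* of a band $X$ is a map $N\to X\cup\{o\}$ that takes each vertex of $X$ exactly once. In other words, the band may use any positions, and the others hold copies of $o$. Let $opt_X$ be the largest weight of a placement. By (1), $opt_X\le b(X)$.

**Lemma 3.** (a) $\sum_X opt_X\ge opt-3\varepsilon B$.

(b) *Given a placement $\varphi_X$ of every band, one can construct in polynomial time an assignment of weight at least $\sum_X w(\varphi_X)-9\varepsilon B$.*

**Proof.** Let $\varphi$ be a map whose values other than $o$ are distinct vertices of bands. Let $\varphi|_X$ be obtained from it by replacing all values outside $X$ by $o$. We claim that
$$0\le\sum_X w(\varphi|_X)-w(\varphi)\le2\varepsilon B.\tag{3}$$
A pair of positions contributes to the difference only if it holds vertices $u,v$ of different bands, say with $r(v)\le\varepsilon r(u)$. Its contribution is then its coefficient times $r(u)+r(v)-w(u,v)$. This number lies between 0 and $2r(v)\le2\varepsilon(r(u)+r(v))$. Since $\sum_s a(s)r(\varphi(s))\le B$, the claim follows.

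For (a), obtain $\varphi$ from an optimal assignment by replacing the vertices of $Z_0$ by $o$. By (1) and (2) this costs at most $3\varepsilon B$. Each $\varphi|_X$ is a placement, so (3) gives the result.

For (b), a position may be claimed by vertices of several bands. The claimant of largest radius wins it. For $i\ge1$, let $Z_i$ be the set of vertices that are the $(i+1)$st claimant of their position in order of decreasing radius. The vertices of $Z_i$ claim distinct positions and lose to distinct winners. Each has radius at most $\varepsilon^i$ times that of its winner. Hence $b(Z_i)\le\varepsilon^iB$, and $\sum_{i\ge1}b(Z_i)\le2\varepsilon B$.

Replace every loser by $o$ in its placement. By (1), the total weight of the placements drops by at most $2\varepsilon B$. The resulting maps are the maps $\varphi|_X$ of a single map $\varphi$, and by (3) passing to $\varphi$ costs at most $2\varepsilon B$.

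Finally, put the vertices of $\bigcup_{i\ge0}Z_i$, in any order, in the positions where $\varphi$ equals $o$. This gives an assignment, and by (1) it costs at most $\sum_{i\ge0}b(Z_i)\le5\varepsilon B$. □

It remains to place a single band $X$. An *estimate with $\kappa$ types* consists of a partition of $X$ into at most $\kappa$ types and a non-negative symmetric function $\hat w$ on $(X\cup\{o\})^2$ that depends only on the types of its arguments. The vertex $o$ forms an additional type, numbered 0.

**Lemma 4.** *Suppose that a $(1+\varepsilon)$-tree cover with $k$ trees is given. There is a number $\kappa=\kappa(k,\varepsilon)$ such that, for every band $X$, one can construct a list of estimates with $\kappa$ types that has the following properties for all $u,v\in X\cup\{o\}$:*

(a) *every estimate satisfies $\hat w(u,v)\le w(u,v)+3\varepsilon(r(u)+r(v))$;*

(b) *the average of $\hat w(u,v)$ over the list is at least $(1-\varepsilon)w(u,v)$.*

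*The construction takes time $f(k,\varepsilon)$ times a polynomial.*

**Proof.** Let $D$ be the largest radius in $X$, and let $\delta=\varepsilon^mD$. Then $\delta\le\varepsilon r(v)$ for all $v\in X$.

In each tree of the cover, contract the edges of length 0, choose a root, and regard the edges as line segments. A *hub* is a point of a tree whose distance from the root is a multiple of $\delta$. Hubs of different trees are distinct.

For $v\in X$, let $H(v)$ consist of the hubs, over all trees, that lie on the path from $v$ to the root within distance $3D+\delta$ of $v$. Then $|H(v)|\le H$, where $H=k(3m^m+2)$. For a hub $x\in H(v)$ in the tree $T$, put
$$\ell(v,x)=\lceil w_T(v,x)/\delta\rceil\in\{0,\dots,3m^m+1\}.$$

Every common hub $x$ of $u$ and $v$ satisfies
$$\delta\,(\ell(u,x)+\ell(v,x))\ge w(u,v),\tag{4}$$
because no tree shortens a distance. Moreover, some common hub satisfies
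$$\delta\,(\ell(u,x)+\ell(v,x))\le(1+\varepsilon)w(u,v)+4\delta.\tag{5}$$
To see this, take a tree with $w_T(u,v)\le(1+\varepsilon)w(u,v)\le3D$. Let $x$ be the first hub on the path from the lowest common ancestor of $u$ and $v$ to the root. It is within $\delta$ of that ancestor, so it belongs to both $H(u)$ and $H(v)$. The detour through $x$ adds at most $2\delta$, and so does the rounding.

Color the at most $Hn$ hubs in use with $g=mH^2$ colors, by a function $\chi$ from a universal family [9]. Such a family has $O((Hn+g)^2)$ members, and any two distinct hubs have the same color under at most a $1/g$ fraction of them.

Each $\chi$ defines one estimate. The type of $v\in X$ consists of the integer $\lceil r(v)/\delta\rceil$ and the set
$$\{(\chi(x),\ell(v,x)):\ x\in H(v)\}.$$
The number of possible types depends only on $k$ and $\varepsilon$. Put $\hat w(o,o)=0$ and $\hat w(v,o)=\delta\lceil r(v)/\delta\rceil$. For $u,v\in X$ put
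$$\hat w(u,v)=\delta\cdot\min\{\ell(u,x)+\ell(v,y):\ x\in H(u),\ y\in H(v),\ \chi(x)=\chi(y)\}.$$
These values depend only on the types.

Both properties are immediate for pairs that contain $o$. For $u,v\in X$, property (a) follows from (5), since $w(u,v)\le r(u)+r(v)$ and $4\delta\le2\varepsilon(r(u)+r(v))$.

For (b), observe that under all but an $H^2/g=\varepsilon$ fraction of the colorings, no two distinct hubs $x\in H(u)$ and $y\in H(v)$ have the same color. For these colorings the minimum is attained at a common hub, and (4) gives $\hat w(u,v)\ge w(u,v)$. □

Define $\hat w(\varphi)$ in the same way as $w(\varphi)$. The next lemma is the only one that uses the coefficients of the clustering problem.

**Lemma 5.** *Consider the clustering problem, a band $X$, and an estimate from Lemma 4. In time $f(k,\varepsilon)$ times a polynomial, one can find a placement whose $\hat w$-value is within $2\varepsilon\,b(X)$ of the maximum.*

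**Proof.** A *labeling* gives every position one of the types that occur. Its *count vector* lists how often each type is used. Placements correspond to the labelings with count vector $(n_\tau)$, where $n_0=n-|X|$ and, for $\tau\ne0$, $n_\tau$ is the number of vertices of type $\tau$. We first find a good labeling with nearly correct counts, and then repair it.

Call two non-negative vectors *$\lambda$-close* if each is coordinatewise at most $\lambda$ times the other. Put the clusters at the leaves of a binary tree of height $J=\lceil\log_2p\rceil$. Let
$$\eta=\frac{\varepsilon^m}{5(\kappa+1)},\qquad\lambda=1+\frac{\eta}{2(J+2)},$$
so that $\lambda^{J+2}\le1+\eta$. A *box* is a product, over the types, of sets of the form $\{0\}$ or $[\lambda^j,\lambda^{j+1})$ with $j\ge0$. Vectors in the same box are $\lambda$-close. All count vectors lie in at most $M=(2+\log_\lambda n)^{\kappa+1}$ boxes.

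For cluster $i$, keep one *candidate* from every box that contains an integer vector with coordinate sum $c_i$, namely any such vector. The value of a cluster with count vector $y$ is a non-negative combination of the numbers $y_\tau y_{\tau'}$ ($\tau\ne\tau'$) and $\binom{y_\tau}2$.

The candidate $y'$ in the box of $y$ retains at least a $\lambda^{-3}$ fraction of each of these numbers. This is clear for the products. For the binomial coefficients we may assume $y_\tau\ge2$ and $y'_\tau\le y_\tau$. Then $y'_\tau\ge2$ because $\lambda<2$, and the claim follows because $\binom z2/z^3$ decreases for $z\ge2$.

At each internal node of the binary tree, form all combinations of one solution kept at each child. Among the combinations whose total count vectors lie in the same box, keep one of largest value.

Fix an optimal labeling with the correct counts. By induction, a node of height $j$ keeps a solution for its clusters whose counts are $\lambda^{j+1}$-close to those of the optimal labeling on these clusters, and whose value is at least $\lambda^{-3}$ times as large. At the root, take the best kept solution whose count vector $(n'_\tau)$ is $(1+\eta)$-close to $(n_\tau)$. By Lemma 4(a), the maximum $\hat w$-value of a placement is at most $3b(X)$. So the loss up to this point is at most $9\eta\,b(X)\le\varepsilon\,b(X)$.

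To repair the counts, consider a type with a surplus $e_\tau=n'_\tau-n_\tau>0$, and let $\mu=\min\{n_\tau,|X|\}$. Then $e_\tau\le\eta\mu$. For $\tau\neq0$ this follows from closeness. For $\tau=0$ we also use
$$e_0=\sum_{\tau\ne0}(n_\tau-n'_\tau)\le\eta|X|.$$

Release the $e_\tau$ positions of smallest degree among those labeled $\tau$. Their total degree is at most $e_\tau/\mu$ times that of the $\mu$ such positions of smallest degree. It is therefore at most $\eta A$, where $A$ is the sum of the $|X|$ largest degrees. Do this for every type with a surplus, and give the released positions to the types with a deficit.

Let $D$ again be the largest radius in $X$. Lemma 4(a) gives $0\le\hat w\le5D$, and we have $b(X)\ge\varepsilon^{m-1}DA$. Hence the repair costs at most
$$5D(\kappa+1)\eta A=\varepsilon^mDA\le\varepsilon\,b(X).$$

The procedure examines $O(pM^2)$ combinations. Here $\log_\lambda n=O(\eta^{-1}\log^2n)$, and $(\ln n)^j\le j!\,n$ for every integer $j\ge0$. This gives the time bound. □

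```
Bands
input
  1. A metric w on V and a (1+ε)-tree cover of it, where ε = 1/m.
  2. Sizes c_1, ..., c_p with sum |V|.
returns
  A partition of V into clusters of these sizes.
begin
  o := a vertex with the smallest sum of distances.
  Compute the set Z_0 and the bands.
  for every band X
    for every estimate in the list of Lemma 4
      Compute a placement of X by Lemma 5.
    φ_X := the computed placement of largest true weight.
  Merge the placements φ_X into an assignment by Lemma 3(b).
  return the clusters of this assignment.
end Bands
```
Fig. 1. Algorithm Bands.

**Theorem 1.** *Given a $(1+\varepsilon)$-tree cover with $k$ trees, Algorithm Bands (Fig. 1) runs in time $f(k,\varepsilon)$ times a polynomial and satisfies*
$$apx\ge(1-360\varepsilon)\,opt.$$
*Consequently, maximum clustering with arbitrary given sizes has a deterministic efficient approximation scheme in metrics of fixed doubling dimension, and in shortest path metrics of given graphs that exclude a fixed minor.*

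**Proof.** Fix a band $X$ and an optimal placement of it. By Lemma 4(b), some estimate gives this placement a value of at least $(1-\varepsilon)opt_X$. For that estimate, Lemma 5 finds a placement $\varphi$ with
$$\hat w(\varphi)\ge(1-\varepsilon)opt_X-2\varepsilon\,b(X).$$
Lemma 4(a) holds for all pairs, so it applies to $\varphi$ although $\varphi$ depends on the coloring. It gives $w(\varphi)\ge\hat w(\varphi)-3\varepsilon\,b(X)$. As $opt_X\le b(X)$, we obtain $w(\varphi_X)\ge opt_X-6\varepsilon\,b(X)$.

By Lemma 3, (2) and Lemma 1,
$$apx\ge\sum_X opt_X-18\varepsilon B-9\varepsilon B\ge opt-30\varepsilon B\ge(1-360\varepsilon)\,opt.$$
There are fewer than $n$ bands, so the time bound follows from Lemmas 4 and 5. The last assertion follows from the tree covers listed in Section 1. □

## 3. The linked case

We now let $a(s,t)=\alpha_{ij}$ when $s$ is a position of cluster $i$ and $t$ is a position of cluster $j$. Lemmas 1–4 apply without change. To replace Lemma 5 we use two known results.

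- For fixed $h$ and every $m\ge2$, the edges of a $K_h$-minor-free graph can be partitioned in polynomial time into $m$ sets, such that deleting any one set leaves a graph of treewidth $O(m)$ [15].
- A graph with $p$ vertices and treewidth $t$ has a rooted binary tree decomposition of width at most $3t+2$ and height $O(\log p)$. It can be found in time $f(t)$ times a polynomial [6,7].

**Theorem 2.** *Fix $h$, and suppose that the link graph is $K_h$-minor-free. Given a $(1+\varepsilon)$-tree cover with $k$ trees, a solution with $apx\ge(1-361\varepsilon)\,opt$ can be found deterministically in time $f(k,\varepsilon)$ times a polynomial. Thus the linked case with such link graphs has an efficient approximation scheme on the metrics of Theorem 1.*

**Proof.** Partition the links into $m=1/\varepsilon$ sets as above. One set contributes at most $\varepsilon\,opt$ to an optimal solution. We try deleting each set, solve the remaining instance, and return the best result. Restoring links cannot lower the value of a solution. It therefore suffices to prove Lemma 5 for link graphs of treewidth $t=O(m)$, since the proof of Theorem 1 then applies.

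Take a binary tree decomposition as above, and let $J$ be its height. Define $\eta$, $\lambda$, the boxes and the candidates as in Lemma 5. In an optimal labeling, replace the count vector of each cluster by the candidate in its box, and call the result $y^*$. The value of a link is a bilinear form with non-negative coefficients in the count vectors of its ends. So $y^*$ retains a $\lambda^{-3}$ fraction of the value, and its total count vector is $\lambda$-close to $(n_\tau)$.

Charge the count vector and the internal value of each cluster to the highest node whose bag contains it. Charge the value of each link to one node whose bag contains both ends. A *partial solution* at a node selects a candidate for every cluster that occurs in the bags of its subtree. Its count vector and its value are the totals charged within that subtree.

For every selection of candidates for the bag of a node, form all combinations of the children's kept solutions that agree with this selection. For each selection and each box, keep a combination of largest value. The combinations are consistent, because a cluster that occurs below both children lies in their bags and in the bag of the node.

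By induction, a node of height $j$ keeps a partial solution that agrees with $y^*$ on its bag, has value at least that of $y^*$ on the subtree, and has counts $\lambda^{j+1}$-close to those of $y^*$ on the subtree. At the root these counts are $\lambda^{J+2}$-close to $(n_\tau)$. The choice at the root and the repair now proceed as in Lemma 5. Each node examines $M^{O(t+1)}$ combinations, which gives the time bound as before. □

## 4. The case of unbounded dimension

A metric has *negative type* if $\sum_{u,v}w(u,v)z_uz_v\le0$ whenever $\sum_v z_v=0$. This holds for $\ell_q$ metrics with $1\le q\le2$ in every dimension. The next theorem uses the concave relaxation that Cevallos, Eisenbrand and Zenklusen [11] introduced for a single set.

**Theorem 3.** *Suppose that $w$ is a metric of negative type, and let $c$ be the smallest cluster size above 1. A randomized polynomial algorithm finds a clustering of expected weight at least $(1-2/c)\,opt$.*

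**Proof.** Consider the polytope given by $x\ge0$, $\sum_v x_{iv}=c_i$ and $\sum_i x_{iv}=1$. Put
$$\Phi_i(x)=\sum_{\{u,v\}}w(u,v)\,x_{iu}x_{iv}.$$
Each $\Phi_i$ is concave on this polytope. So a maximizer $x$ of $\sum_{i:c_i>1}\Phi_i$ can be computed in polynomial time [26], and its value is at least *opt*.

Bipartite dependent rounding [19] produces a random partition with $|S_i|=c_i$, $\Pr[v\in S_i]=x_{iv}$, and $\Pr[u,v\in S_i]\le x_{iu}x_{iv}$ for $u\ne v$. Fix $i$ with $c_i>1$, and let $t_{uv}=x_{iu}x_{iv}-\Pr[u,v\in S_i]\ge0$. Since the size of $S_i$ is fixed,
$$\sum_{v\ne u}t_{uv}=x_{iu}(c_i-x_{iu})-x_{iu}(c_i-1)\le x_{iu}.$$
Let $\rho_u=\sum_z x_{iz}w(u,z)/c_i$. Averaging the triangle inequality gives $w(u,v)\le\rho_u+\rho_v$. Hence
$$\Phi_i(x)-\mathbb E\,w(S_i)=\sum_{\{u,v\}}t_{uv}\,w(u,v)\le\sum_u x_{iu}\rho_u=\frac2{c_i}\Phi_i(x).$$
Summing over $i$ completes the proof. □

For $q>2$, large clusters do not have this effect. We start from a standard gap problem.

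**Lemma 6.** *There are constants $\Delta$ and $\gamma>0$ for which the following is NP-hard. Given a $K_4$-free graph $\Gamma$ with $3p$ vertices and maximum degree at most $\Delta$, distinguish whether $\Gamma$ has $p$ disjoint triangles or at most $(1-\gamma)p$.*

**Proof.** Petrank [28] proved that, for 3-dimensional matching with a bounded number of triples per element, it is NP-hard to distinguish whether there is a perfect matching or every matching misses a constant fraction of the elements.

We apply the reduction of [20]. Every element becomes a vertex. For every triple $\{x_1,x_2,x_3\}$, add nine vertices $y_i,y'_i,z_i$ ($i=1,2,3$), and the edges of the triangles $x_iy_iy'_i$, $y_iy'_iz_i$ and $z_1z_2z_3$. The graph has linear size, bounded degree, no other triangles, and no $K_4$.

Disjoint triangles can cover these nine vertices in exactly two ways. One uses all of $x_1,x_2,x_3$, and the other uses none of them. So a perfect matching gives a partition into triangles. Conversely, disjoint triangles that miss $j$ vertices give a matching that misses at most $3j$ elements. □

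**Theorem 4.** *For every $2<q<\infty$ there is $\gamma_q>0$ with the following property. For every fixed $c$ divisible by 3, it is NP-hard to approximate maximum clustering within $1-\gamma_q$ in $\ell_q$ spaces of unbounded dimension, even if all clusters have size $c$.*

**Proof.** Let $c=3M$, and take $M$ copies of each vertex of $\Gamma$. Give every copy its own row of a Hadamard matrix of order $Q$, where $3pM\le Q<6pM$.

Create a block of $Q$ coordinates for each edge of $\Gamma$, owned by both its ends. Add private blocks so that each vertex owns exactly $\Delta$ blocks. A copy of $x$ is the point that has its Hadamard row in every block owned by $x$, and zeros elsewhere. Two points that share $j$ blocks are at distance
$$d_j=\big(Q\,[\,2\Delta+j(2^{q-1}-2)\,]\big)^{1/q}.$$
So copies of non-adjacent, adjacent and equal vertices are at distances $d_0<d_1\le d_\Delta$, respectively.

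Call a pair at distance $d_0$ *short*. A cluster contains at most $3\binom M2$ pairs of copies of equal vertices. Hence a cluster with $e$ short pairs weighs at most $W-e(d_1-d_0)$, where
$$W=3\binom M2d_\Delta+3M^2d_1\le\tfrac92M^2d_\Delta.$$
If $\Gamma$ has $p$ disjoint triangles, then $opt=pW$.

Let $\beta=1/(2\Delta+4)$, and consider a cluster with fewer than $\beta^2M^2$ short pairs. One of its points lies in fewer than $\beta M$ short pairs. So all but fewer than $\beta M$ of its points are copies of at most $\Delta+1$ vertices.

Call a vertex *heavy* if the cluster holds at least $\beta M$ of its copies. The heavy vertices are pairwise adjacent, so there are at most three. The other vertices account for fewer than $(\Delta+2)\beta M=M/2$ points. It follows that the heavy vertices form a triangle, and that the cluster holds more than half the copies of each of them.

Different clusters of this kind give disjoint triangles. Therefore, if $\Gamma$ has at most $(1-\gamma)p$ disjoint triangles, then
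$$opt\le pW-\gamma p\,\beta^2M^2(d_1-d_0).$$
The relative gap is at least $\frac29\gamma\beta^2(d_1-d_0)/d_\Delta$, which does not depend on $M$ or $Q$. □

## 5. Some hard examples

The first example shows why the estimates of Lemma 4 cannot be accurate for all pairs.

**Example 1.** Take a star with edges of length 1, and put two vertices of $V$ at each leaf. Suppose that there are $\kappa$ types and more than $\kappa^2$ leaves. Then two leaves hold pairs $(u,u')$ and $(v,v')$ with the same ordered pair of types. The distances $w(u,u')=0$ and $w(u,v')=2$ receive the same estimate, so one of them is wrong by at least half the diameter.

In each of the remaining examples there is no polynomial time approximation scheme unless P = NP. First, bounded degree cannot replace the excluded minor in Theorem 1.

**Example 2.** For the graph $\Gamma$ of Lemma 6, give weight 2 to its edges and weight 1 to all other pairs. Let all clusters have size 3. Then *opt* is either $6p$ or at most $(6-\gamma)p$. In the weighted complete graph, replace each vertex by a path of edges of length 0, with one node for each incident edge. Choosing one node on each path realizes the same metric in a graph of maximum degree 3.

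Together with Theorem 1, this settles the question for minor-closed classes of graphs. Unless P = NP, maximum clustering has an approximation scheme on the metrics of such a class if and only if the class omits some graph.

Next, the dimension must be bounded in Theorem 1, even for Euclidean distances.

**Example 3.** Orient the edges of $\Gamma$, and represent each vertex by its row of the signed incidence matrix. Add private coordinates equal to 1 until every squared norm is $\Delta$. Adjacent vertices are then at distance $\sqrt{2\Delta+2}$, and non-adjacent ones at distance $\sqrt{2\Delta}$. With clusters of size 3, Lemma 6 again gives a constant gap.

Finally, Theorem 2 cannot allow arbitrary link graphs, even on a line.

**Example 4.** Take any graph with $j$ vertices, add $j$ isolated vertices, and use the result as the link graph, with unit coefficients and clusters of size 1. Put $j$ points at each end of a unit segment. Then *opt* is the size of a maximum cut of the graph, which is NP-hard to approximate within any constant above $16/17$ [21].

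## References

[1] A. Abboud, V. Cohen-Addad, E. Lee, P. Manurangsi, Improved approximation algorithms and lower bounds for search-diversification problems, arXiv:2203.01857, 2022.

[2] E.M. Arkin, R. Hassin, M. Sviridenko, Approximating the maximum quadratic assignment problem, Inform. Process. Lett. 77 (2001) 13–16.

[3] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, J. ACM 41 (1994) 153–180.

[4] Y. Bartal, N. Fandina, O. Neiman, Covering metric spaces by few trees, Proc. ICALP, 2019.

[5] A.I. Barvinok, Two algorithmic results for the traveling salesman problem, Math. Oper. Res. 21 (1996) 65–84.

[6] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J. Comput. 25 (1996) 1305–1317.

[7] H.L. Bodlaender, T. Hagerup, Parallel algorithms with optimal speedup for bounded treewidth, SIAM J. Comput. 27 (1998) 1725–1746.

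[8] R. Bourneuf, M. Pilipczuk, Bounding ε-scatter dimension via metric sparsity, Proc. SODA, 2025.

[9] J.L. Carter, M.N. Wegman, Universal classes of hash functions, J. Comput. System Sci. 18 (1979) 143–154.

[10] A. Cevallos, F. Eisenbrand, S. Morell, Diversity maximization in doubling metrics, arXiv:1809.09521, 2018.

[11] A. Cevallos, F. Eisenbrand, R. Zenklusen, Max-sum diversity via convex programming, Proc. SoCG, 2016.

[12] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than, Covering planar metrics (and beyond): O(1) trees suffice, Proc. FOCS, 2023.

[13] H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than, Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more, Proc. SODA, 2024.

[14] Z.-Z. Chen, R. Tanahashi, T. Sekiyama, Approximation algorithm for maximum triangle packing and metric maximum clustering, RIMS Kôkyûroku 1554 (2007).

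[15] E.D. Demaine, M. Hajiaghayi, K. Kawarabayashi, Algorithmic graph minor theory: decomposition, approximation, and coloring, Proc. FOCS, 2005.

[16] L. Esperet, N. Harms, A. Kupavskii, Sketching distances in monotone graph classes, Proc. APPROX/RANDOM, 2022.

[17] S.P. Fekete, H. Meijer, Maximum dispersion and geometric maximum weight cliques, Algorithmica 38 (2004) 501–511.

[18] T. Feo, M. Khellaf, A class of bounded approximation algorithms for graph partitioning, Networks 20 (1990) 181–195.

[19] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan, Dependent rounding and its applications to approximation algorithms, J. ACM 53 (2006) 324–360.

[20] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[21] J. Håstad, Some optimal inapproximability results, J. ACM 48 (2001) 798–859.

[22] R. Hassin, S. Rubinstein, Robust matchings, SIAM J. Discrete Math. 15 (2002) 530–537.

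[23] R. Hassin, S. Rubinstein, Approximation algorithms for the metric maximum clustering problem with given cluster sizes, Oper. Res. Lett. 31 (2003) 179–184.

[24] R. Hassin, S. Rubinstein, An improved approximation algorithm for the metric maximum clustering problem with given cluster sizes, Inform. Process. Lett. 98 (2006) 92–95.

[25] O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975) 463–468.

[26] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980) 223–228.

[27] V. Nagarajan, M. Sviridenko, On the maximum quadratic assignment problem, Math. Oper. Res. 34 (2009) 859–868.

[28] E. Petrank, The hardness of approximation: gap location, Comput. Complexity 4 (1994) 133–157.

[29] V. Shenmaier, Efficient PTAS for the maximum traveling salesman problem in a metric space of fixed doubling dimension, Optim. Lett. 16 (2022).

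[30] J. Zhao, M. Xiao, An improved approximation algorithm for metric triangle packing, arXiv:2402.08216, 2024.
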